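# MINIMUM IMPURITY TREES

Claude

*Autonomous unpublished manuscript*

Let $Y=E(U|X)$ take values in an $n$-dimensional polytope and let $\phi$ be a Hölder continuous concave impurity. Grow a tree by repeatedly applying the best two way partition to the leaf where it helps most, and let $\Delta_k$ be the amount by which the impurity of its $k$ leaves exceeds $E\phi(Y)$. We show that if optimal $k$ way partitions reduce $\Delta_1$ by some power of $k$, uniformly over distributions, then the tree satisfies $\Delta_k\le C_\varepsilon(k^{-2/n}\Delta_1)^{1-\varepsilon}$ for every distribution and every $\varepsilon>0$. The condition is also necessary. It holds for entropy and for every sum of Hölder continuous concave functions of one coordinate each. For entropy, no sequence of partitions has a better worst case exponent. Without the condition, greedy growth can be much slower. Over all Lipschitz concave impurities its worst case exponent is of order $1/n^2$, while that of optimal partitions is $2/n$.

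*AMS subject classifications.* Primary 62H30; secondary 52A41, 62C10, 94A29.

*Key words and phrases.* Decision trees, greedy growth, concave impurity, entropy, quantization, rates of convergence.

## 1. Introduction

Let $X$ be a random element of $\mathscr X$, and let $U$ be a random vector in a compact convex set $\mathscr U\subset\mathbb R^n$ with nonempty interior. Put $Y=E(U|X)$. Let $\phi$ be continuous and concave on $\mathscr U$, and write $f=-\phi$. A *cell* is a measurable set $A\subset\mathscr X$. Its centroid is $y_A=E(Y|X\in A)$, and its *excess impurity* is

$$D(A)=\int_A f(Y)\,dP-P(A)f(y_A),\tag{1}$$

with $D(A)=0$ for null sets. By Jensen's inequality, $D$ is nonnegative and superadditive. The impurity of a partition is

$$\Psi=\sum_A P(A)\phi(y_A)=E\phi(Y)+\sum_A D(A).$$

Let $\Delta_k^*$ be the infimum of $\sum_A D(A)$ over partitions into at most $k$ cells. The *gain* of a split $A=A_1\cup A_2$ is $D(A)-D(A_1)-D(A_2)$. We denote the largest gain by $g(A)$. It is attained, because the range of a vector measure is compact [Halmos (1948)].

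The *greedy tree* starts from the single leaf $\mathscr X$. At each step a leaf with the largest $g$ is split optimally, ties being broken arbitrarily. Nothing is done if all gains vanish. Let $\Delta_k$ be the total excess impurity of the leaves after $k-1$ steps. Our question is how fast $\Delta_k$ decreases. The answer depends on a property of a single split. Call $\phi$ *splittable* if for every $\varepsilon>0$ there is a $c>0$ such that

$$g(\mathscr X)\ge c\,\Delta_1^{1+\varepsilon}\quad\text{for every distribution of }Y\text{ on }\mathscr U.\tag{2}$$

Burshtein, Della Pietra, Kanevsky and Nádas (1992) proved that for any concave impurity it suffices to consider partitions that are convex in $Y$. This extended a result of Breiman, Friedman, Olshen and Stone (1984); see also Chou (1991). For finite $\mathscr X$ it gives a polynomial search whose degree grows with $k$. A principal use of these theorems is to grow trees from two way partitions, but they do not compare the resulting tree with a $k$ way optimum.

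For squared error, Zador (1982) found the rate $k^{-2/n}$ of optimal partitions, and Boutoille and Pagès (2026) treat smooth Bregman divergences. For entropy, Kartowsky and Tal (2017) obtained this rate by greedily *merging* the points of a finite $\mathscr X$, matching a lower bound of Tal (2017).

Riskin and Gray (1991) applied greedy splitting to vector quantization. Nobel and Olshen (1996) and Nobel (1997) studied its termination and consistency. Kearns and Mansour (1999) turned a guaranteed gain at each split into a polynomial rate for two class trees. For squared error, Dasgupta and Freund (2008) and Verma, Kpotufe and Dasgupta (2009) obtained rates governed by an intrinsic dimension, for trees with extra splits that remove outliers. These rate arguments multiply the guarantees for successive splits, so a weaker guarantee gives a smaller exponent.

Here the guarantee (2) allows the fraction gained by a split to tend to zero, and we nevertheless obtain the full exponent $2/n$. No smoothness or curvature of $\phi$ is assumed, and $Y$ may lie on the boundary of $\mathscr U$, where entropy is singular. Section 2 proves this and bounds the exponent for general Lipschitz impurities. Section 3 shows that (2) is necessary and verifies it for a large class. Section 4 gives applications.

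Throughout, splits range over all subsets of a cell, as in Burshtein et al. (1992). Constants $C,c$ may change from line to line and never depend on the distribution.

## 2. Results

A *minorant* is an affine function $\ell\le f$ on $\mathscr U$. For each interior point $y$ fix a minorant $\ell_y$ with $\ell_y(y)=f(y)$, and write $\ell_A=\ell_{y_A}$. If $f$ is Lipschitz, we do this at boundary points also, with slopes bounded by the Lipschitz constant.

For every minorant $\ell$ we have $D(B)\le\int_B(f-\ell)(Y)\,dP$, with equality for $\ell=\ell_B$. Hence, for disjoint $A_1,A_2$ and $B\subset A_1$,

$$D(A_1\setminus B)+D(A_2\cup B)\le D(A_1)+D(A_2)+\int_B(\ell_{A_1}-\ell_{A_2})(Y)\,dP.\tag{3}$$

**THEOREM 1.** *Let $\mathscr U$ be a polytope, and let $\phi$ be concave, Hölder continuous and splittable. For every $\varepsilon\in(0,1)$ there is a $C$ such that, for all distributions and all $k$,*

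$$\Delta_k\le C\,(k^{-2/n}\Delta_1)^{1-\varepsilon}.$$

A direct packing argument fails, because many disjoint cells can be thin slivers lying at almost the same place. We show that packing does hold among cells whose approximate dimension equals that of a common ancestor, and then use induction on this dimension.

**PROOF.** Extend the greedy tree by optimally splitting every cell of positive gain. Let $\mathscr T$ be the set of its cells with $D(A)\ge\tau$, and put $s=n/(n+2)$. We shall prove that, for every $\varepsilon\in(0,1)$,

$$\#\mathscr T\le C_\varepsilon\,\tau^{-\varepsilon}(\Delta_1/\tau)^s.\tag{4}$$

This implies the theorem. By (2), applied to conditional distributions, $g(A)\ge cD(A)^{1+\varepsilon}$. So while some leaf has $D\ge\tau$, the leaf selected has $D\ge c\tau^{1+\varepsilon}$. By (4), this lasts at most $C\tau^{-3\varepsilon}(\Delta_1/\tau)^s$ steps. For $k\ge2$, choose $\tau$ to make this number $k/2$. Then

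$$\Delta_k\le k\tau\le Ck^{1-1/(s+3\varepsilon)}\Delta_1^{s/(s+3\varepsilon)}.$$

Since $1-1/s=-2/n$, $\Delta_1$ is bounded and $\varepsilon$ is arbitrary, the assertion follows.

It suffices to prove (4) when $\tau$ is small and $\mathscr T$ is nonempty. Fix $0<\theta\le1/7$. From now on $C$ depends only on $\phi$ and $\mathscr U$, and $\tau$ is below a threshold that may also depend on $\theta$.

*Step 1. Cells as vectors in a cone.* Let $L$ be the larger of $\log(1/\tau)$ and the supremum of $\Delta_1/g(\mathscr X)$ over all distributions with $\Delta_1\ge\tau$. By (2), $L=\tau^{-o(1)}$. Each $A\in\mathscr T$ has $g(A)\ge D(A)/L$. The gains sum to at most $\Delta_1$, so $\#\mathscr T\le\tau^{-2}$. Each child of $A$ has excess at most $(1-1/L)D(A)$, so the depth of $\mathscr T$ is at most $L^3$. Also $P(A)\ge c\tau$.

Place the origin inside $\mathscr U$. Keep the tree fixed, but replace $Y$ by $(1-\delta)Y$. By Hölder continuity we can take $\delta=\tau^C\le\tau^6$ so that $D$ changes by at most $\tau^6$ on every cell. Henceforth $Y$, $D$ and the centroids refer to the new variable. In particular, $D\ge\tau/2$ on $\mathscr T$.

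Put $d=n+2$. Let $\mathscr K\subset\mathbb R^d$ be the closed convex cone generated by the vectors $(1,y,t)$ with $y\in\mathscr U$ and $t\ge f(y)$. Write $x\preceq x'$ if $x'-x\in\mathscr K$. Define

$$x_A=\int_A(1,Y,f(Y))\,dP,$$

and let $\lambda_A$ be the linear functional with $\lambda_A(1,y,t)=t-\ell_A(y)$. Then $\lambda_A\ge0$ on $\mathscr K$, $\lambda_A(x_A)=D(A)$ and $\lambda_A(x_B)\ge D(B)$. If $B\subset A$, then $x_B\preceq x_A$.

Let $A\in\mathscr T$ have children $A_1,A_2$, and put $u=\lambda_{A_2}-\lambda_{A_1}$. The split is still optimal to within $4\tau^6$, and its gain is at least $D(A)/(2L)$. Thus (3) gives

$$u(x_B)\ge-4\tau^6\ \ (B\subset A_1),\qquad u(x_B)\le4\tau^6\ \ (B\subset A_2),\qquad u(x_{A_1})\ge\frac{D(A)}{2L}.\tag{5}$$

The function $f$ is $C/\delta$-Lipschitz on $(1-\delta/2)\mathscr U$. Hence for $A\in\mathscr T$ a Euclidean ball of radius $\tau^C$ about $x_A$ lies in $\mathscr K$. We may therefore define a norm by

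$$\|v\|_A=\inf\{t>0:-tx_A\preceq v\preceq tx_A\}.$$

Its unit ball is a conical version of the regions of Macbeath (1952). For $T\ge1$ put

$$\mathscr T(A,T)=\{B\in\mathscr T:B\subset A,\ x_A\preceq Tx_B\}.$$

If $B$ belongs to this set, so do the cells between $A$ and $B$, and

$$\|\cdot\|_A\le\|\cdot\|_B\le T\|\cdot\|_A,\qquad D(A)\le\lambda_B(x_A)\le TD(B).\tag{6}$$

Since $x_{\mathscr X}$ is bounded, the balls just found also show that

$$\mathscr T=\mathscr T(\mathscr X,\tau^{-C}).\tag{7}$$

*Step 2. Grouping comparable cells.* Let $A\in\mathscr T$ and $K\ge1$. Consider a nonempty family of cells $B\in\mathscr T$ with

$$a\le D(B)<2a,\qquad \mu\le P(B)<2\mu,\qquad\lambda_A(x_B)\le Ka.\tag{8}$$

We claim that it divides into at most $L^CK^{n/2}$ groups such that

$$x_B\preceq48L\,x_{B'}\quad\text{for all }B,B'\text{ in one group}.\tag{9}$$

Put $h=a/\mu\ge\tau/4$ and $H=Kh$. By Jensen's inequality, $(f-\ell_A)(y_B)\le H$. Proposition 2 of Appendix A divides the centroids into at most $L^C$ classes. In each class the vectors $z(y)=(1,y,\ell_A(y)+4LH)$ satisfy $0\preceq z(y)\preceq3z(y')$. Therefore

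$$0\le\lambda_B(z(y_{B'}))\le3\lambda_B(z(y_B))\le12LH$$

for $B,B'$ in one class. So each $\ell_B-\ell_A$ varies by at most $12LH$ over its class. Applying Proposition 1 to every class, we obtain at most $L^CK^{n/2}$ sets, within each of which

$$(f-\ell_{B'})(y_B)\le h.\tag{10}$$

In each set fix one $B'$ and apply Proposition 2 again, with $\ell_{B'}$ and $h$ in place of $\ell_A$ and $H$. The new vector $z(y_B)$ lies above $(1,y_B,f(y_B))$ at a height between $(4L-1)h$ and $4Lh$. The vector $x_B/P(B)$ lies above the same point at a height between $h/2$ and $2h$. Hence

$$x_B/P(B)\preceq z(y_B)\preceq8L\,x_B/P(B),$$

and (9) holds within each new class.

*Step 3. Packing cells of equal dimension.* For $1\le j\le d+1$ let $R_j=\tau^{-\theta^{d+1-j}}$. Thus $R_j=R_{j+1}^\theta$ and $R_{d+1}=1/\tau$, and any fixed power of $L$ is less than $R_1$.

For $0\le j\le d$, call $A\in\mathscr T$ *$j$-flat* if some $j$-dimensional linear subspace is within $\|\cdot\|_A$-distance $R_{j+1}^{-5}$ of every $x_B$ with $B\in\mathscr T(A,R_{j+1})$. Every cell is $d$-flat and none is $0$-flat.

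Fix $1\le j\le d$, and write $R=R_{j+1}$ and $r=R_j$. Let $A$ be $j$-flat, with subspace $V$. Let $\mathscr F$ consist of the cells of $\mathscr T(A,R/r)$ that are not $(j-1)$-flat. We claim that

$$\sum_{B\in\mathscr F}D(B)^s\le r^{9d}D(A)^s.\tag{11}$$

We first show that a family $\mathscr G\subset\mathscr F$ of disjoint cells satisfying (9) has at most $r^{8d}$ members. For each $B'\in\mathscr T(A,R)$ choose $v_{B'}\in V$ with $\|x_{B'}-v_{B'}\|_A\le R^{-5}$. For $B\in\mathscr G$ we have $\mathscr T(B,r)\subset\mathscr T(A,R)$, so we may put

$$S_B=\{v_{B'}:B'\in\mathscr T(B,r)\}.$$

By (6), the approximation errors are at most $R^{-4}$ in $\|\cdot\|_B$. In this norm the vectors of $S_B$ therefore have length at most 2. Since $B$ is not $(j-1)$-flat, every $(j-1)$-dimensional subspace of $V$ is at distance at least $r^{-5}/2$ from one of them.

Let $\|\cdot\|$ be the norm belonging to one fixed member of $\mathscr G$. Let $|u|$ be the corresponding dual norm of the restriction of a functional $u$ to $V$. By (9) and $96L\le r$,

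$$\|v\|\le r\ \ (v\in S_B),\qquad\max_{v\in S_B}|u(v)|\ge r^{-6}|u|.$$

Choose a basis $v_1,\dots,v_j$ of $V$ from $S_B$ with the largest absolute determinant, and put $w_B=\sum_iv_i$. By Cramer's rule, each element of $S_B$ has coordinates in $[-1,1]$ in this basis. Thus

$$\|w_B\|\le dr,\qquad\sum_i|u(v_i)|\ge r^{-6}|u|\quad\text{for every }u.\tag{12}$$

Take distinct $B,\tilde B\in\mathscr G$. Let $A_1\supset B$ and $A_2\supset\tilde B$ be the children of their last common ancestor, and let $u$ be as in (5). This ancestor and both children lie in $\mathscr T(A,R)$. By (6), $\lambda_{A_i}(x_A)\le RD(A)$, so

$$|u(v)|\le2RD(A)\|v\|_A\quad\text{for all }v\in\mathbb R^d.$$

Put $e=3R^{-4}D(A)$, and note that $4\tau^6\le R^{-4}D(A)$. Then (5) gives $u\ge-e$ on $S_B$ and $u\le e$ on $S_{\tilde B}$. It also gives

$$u(v_{A_1})\ge\frac{D(A)}{2LR}-e\ge\frac{D(A)}{3LR}.$$

As $\|v_{A_1}\|\le2R$, we have $|u|\ge D(A)/(6LR^2)$, and so $e\le|u|/R$. By (12),

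$$u(w_B-w_{\tilde B})\ge r^{-6}|u|-3de\ge\tfrac12r^{-6}|u|.$$

The points $w_B$ are therefore $r^{-6}/2$-separated in a ball of radius $dr$ in $V$. Comparing volumes gives $\#\mathscr G\le(1+4dr^7)^j\le r^{8d}$.

To deduce (11), sort $\mathscr F$ by depth and by the dyadic intervals $[a,2a)$ and $[\mu,2\mu)$ containing $D(B)$ and $P(B)$. This gives at most $L^C$ families, each consisting of disjoint cells. Suppose one of them has $N$ members. Since

$$Na\le\sum_B\lambda_A(x_B)\le D(A),$$

at least half of its members satisfy (8) with $K=2D(A)/(Na)\ge1$. Step 2 and the bound on $\#\mathscr G$ give

$$N\le L^Cr^{8d}\left(\frac{D(A)}{Na}\right)^{n/2}.$$

Hence $Na^s\le L^Cr^{8d}D(A)^s$. Summing over the families proves (11).

*Step 4. Induction on dimension.* The *rank* of $A$ is the least $j$ such that $A$ is $i$-flat for all $j\le i\le d$. Ranks lie between 1 and $d$. A cell of rank at most $j$ is $j$-flat, and a cell of rank $j$ is not $(j-1)$-flat. Define

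$$\Gamma_j(T)=\max_{A\in\mathscr T}\ D(A)^{-s}\sum_BD(B)^s.$$

Here $B$ runs over those members of $\mathscr T(A,T)$ for which all cells on the path from $A$ to $B$, inclusive, have rank at most $j$. We prove that

$$\Gamma_j(T)\le(R_{j+1}T)^{c_j\theta}\quad\text{for all }T\ge1,\tag{13}$$

where $c_j$ depends only on $j$ and $d$. Since $\Gamma_0=0$, we may take $c_0=0$.

Assume (13) for $j-1$, and keep the notation $R,r$. A cell counted in $\Gamma_j(R/r)$ either has rank $j$ or ends a path of cells of smaller rank. Such a path starts at $A$ or at a child of a rank $j$ cell of $\mathscr T(A,R/r)$. By (11),

$$\Gamma_j(R/r)\le r^{9d}+(1+2r^{9d})\Gamma_{j-1}(R/r)\le\tfrac12R^{b\theta},\qquad b=c_{j-1}+9d+1.$$

For general $T$, divide each path into blocks. Put $A^0=A$, and let $A^{i+1}$ be the first later cell on the path that is outside $\mathscr T(A^i,R/r)$. Let $\psi(B)$ be the volume of the unit ball of $\|\cdot\|_B$. By Proposition 3,

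$$\psi(A^{i+1})\le(dr/R)\psi(A^i)\le R^{-1/2}\psi(A^i).$$

By (6), $\psi\ge T^{-d}\psi(A)$ on $\mathscr T(A,T)$. So only indices $i\le I=2d\log T/\log R$ occur.

Every block after the first starts at a child of a cell in a preceding block. Thus the sum of $D^s$ over all blocks of index $i$ is at most $\frac12R^{(i+1)b\theta}D(A)^s$. Summing over $i$ gives

$$\Gamma_j(T)\le R^{(I+1)b\theta}\le(RT)^{2db\theta},$$

which proves (13).

Finally, (7) and (13) with $j=d$ give

$$\#\mathscr T\,(\tau/2)^s\le\tau^{-C\theta}(2\Delta_1)^s.$$

Since $\theta$ can be arbitrarily small, (4) follows. □

We now remove the assumption (2).

**THEOREM 2.** (a) *Let $\phi$ be concave and Lipschitz on $\mathscr U$. For every $\alpha<2/(n(n+3))$ there is a $C$ such that, for all distributions and all $k$,*

$$\Delta_k^*\le Ck^{-2/n},\qquad\Delta_k\le Ck^{-\alpha}.$$

(b) *For $n\ge4$ there are a Lipschitz concave $\phi$ on an $n$-simplex and a $c>0$ with the following property. For every $k$, some distribution has*

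$$\Delta_k\ge c\,k^{-16/(n(n+2))}.$$

*This lower bound holds for every tree with at most $k$ leaves in which each split has the largest gain for its cell. In particular, pruning does not remove it.*

**PROOF.** (a) Let $0<h\le1$. By Proposition 1 there are $m\le Ch^{-n/2}$ minorants $\ell_i$ with $f-\max_i\ell_i\le h/2$ on $\mathscr U$. Partitioning according to the largest $\ell_i(Y)$ proves the first bound.

Splitting $A$ according to the sign of $\ell_i-\ell_A$ gains at least $\int_A(\ell_i-\ell_A)_+(Y)\,dP$. Summing over $i$ gives $D(A)\le hP(A)/2+mg(A)$. Call a cell of the extended tree *active* if it and all its ancestors satisfy $D(A)\ge hP(A)$. For an active cell,

$$g(A)\ge ch^{n/2}D(A)\ge ch^{1+n/2}P(A).\tag{14}$$

Let $A_1,A_2$ be its children. By (3) and optimality, $(\ell_{A_1}-\ell_{A_2})(Y)$ is almost surely nonnegative on $A_1$ and nonpositive on $A_2$. Taking $B$ in (3) to be a whole child shows that $|\ell_{A_1}-\ell_{A_2}|\ge g(A)/P(A)$ at both centroids. The slopes are bounded, so both centroids are at distance at least $ch^{1+n/2}$ from the separating hyperplane.

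Apply Proposition 4 to the closed convex hulls of the conditional supports of $Y$. For any $q>1$, the number of active cells is at most $N=Ch^{-qn(n+2)/2}$.

By superadditivity, the inactive leaves have total excess at most $h$ at any time. So while the total excess is at least $2h$, some active leaf has $D\ge h/N$. By (14), each step then gains at least $ch^{1+n/2}/N$. Reducing the excess from $4h$ to $2h$ therefore takes at most

$$CNh^{-n/2}\le Ch^{-qn(n+3)/2}$$

steps. Rescale $f$ so that $\Delta_1\le1$ for all distributions, sum over dyadic $h$, and take $q$ close to 1.

(b) Put $l=\lfloor n/2\rfloor\ge2$ and $j=n-l$. On a simplex containing $[-2,2]^l\times[0,1]^j$ define

$$f(w,z)=(|w|-1)_++|z|^2.$$

Let $Y=(W,Z)$, where $W$ is uniform on the sphere of radius $1+h$ in $\mathbb R^l$, and $Z$ is independent and uniform on $[0,1]^j$. Here $h$ is small.

Consider a cell $A=\{Z\in G\}$, where $G\subset[0,1]^j$ is convex with diameter $\omega\ge P(A)^{1/j}$, and condition on $A$. The gain of a split is the sum of a $W$ part and a $Z$ part, both nonnegative. The projection of $Z$ on a diameter has density at most $j/\omega$. A split at its median therefore gains at least $\omega^2/(16j^2)$.

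The $W$ part vanishes unless one side $B$ has $|E(W|B)|>1$. In that case let $v$ be the unit vector in the direction of this mean. The nonnegative variable $1+h-v\cdot W$ has mean less than $h$ on $B$. So at least half of $B$ lies in the cap $\{v\cdot W\ge1-h\}$, and $P(B|A)\le Ch^{(l-1)/2}$. Such a split has total gain at most

$$Ch^{(l-1)/2}(h+\omega^2).$$

It is therefore not optimal if $h$ is small and $P(A)\ge p_0=Ch^{j(l+1)/4}$, with $C$ large enough.

For such an $A$, every optimal split has no $W$ gain and is optimal for $Z$ alone. Up to null sets it is given by the bisector of the two $Z$ centroids, so both children have the same form as $A$. By induction, every cell of probability at least $p_0$ has this form, and hence has $D(A)\ge hP(A)$.

If $k\le1/(2p_0)$, such leaves carry at least half the probability, and the excess is at least $h/2$. Take $h=ck^{-4/(j(l+1))}$ and use $j(l+1)\ge n(n+2)/4$. □

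For $n\ge7$, part (b) separates greedy trees from optimal partitions. The two parts determine the worst case exponent up to an absolute factor, and its exact value is left open. We also leave open whether $\varepsilon$ can be removed from Theorem 1 in this generality.

If $\mathscr X$ has $m$ points, the theorem of Burshtein et al. (1992) leaves $O(m^n)$ candidates for each split. The tree of Theorem 1 thus requires $O(km^n)$ candidate splits to be evaluated, and the power of $m$ does not depend on $k$.

## 3. Characterization

Condition (2) is exactly what Theorem 1 requires. When it fails, no method of partitioning satisfies a bound of that form, whatever the power of $k$.

**THEOREM 3.** *For a Hölder continuous concave function $\phi$ on a polytope, the following are equivalent.*

(i) *$\phi$ is splittable.*

(ii) *For every $\varepsilon\in(0,1)$, $\Delta_k\le C_\varepsilon(k^{-2/n}\Delta_1)^{1-\varepsilon}$ for all distributions and all $k$.*

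(iii) *There is an $\alpha>0$ such that, for every $\varepsilon\in(0,1)$, $\Delta_k^*\le C_\varepsilon(k^{-\alpha}\Delta_1)^{1-\varepsilon}$ for all distributions and all $k$.*

**PROOF.** Theorem 1 shows that (i) implies (ii). Since $\Delta_k^*\le\Delta_k$, (ii) implies (iii).

Assume (iii), and let $\Delta_1>0$. For some $k\le C\Delta_1^{-\varepsilon/(\alpha(1-\varepsilon))}$ there is a $k$ way partition with excess at most $\Delta_1/2$. The smallest face of $\mathscr U$ containing $EY$ contains $Y$ almost surely, and $EY$ lies in its relative interior. Let $\ell$ be an affine function supporting $f$ at $EY$ on this face.

The partition reduces the excess by $\sum_AP(A)(f-\ell)(y_A)$, so one term of this sum is at least $\Delta_1/(2k)$. Separating that cell from its complement gains at least as much. As $\varepsilon$ is arbitrary, (2) holds. □

**THEOREM 4.** *Let $\phi(y)=\sum_{i=1}^m\phi_i(a_i(y))$, where each $a_i$ is a real affine function and each $\phi_i$ is concave and Hölder continuous on $a_i(\mathscr U)$. Then $\phi$ is splittable.*

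**PROOF.** Both the excess and the gain of a fixed split are sums of $m$ nonnegative terms. One term of the excess is at least $\Delta_1/m$. Use the best split for that term. Proposition 5 of Appendix B gives $g(\mathscr X)\ge c\Delta_1/\log(2+1/\Delta_1)$. □

## 4. Examples

*Classification.* Let $\Theta$ take $n+1$ values, and let $Y$ be its posterior distribution given $X$. For the entropy $\phi(y)=-\sum_iy_i\log y_i$, the excess impurity is the mutual information lost. If $Q_k$ denotes the leaf containing $X$, Theorems 1 and 4 give

$$I(\Theta;X)-I(\Theta;Q_k)\le C_{n,\varepsilon}\bigl(k^{-2/n}I(\Theta;X)\bigr)^{1-\varepsilon}$$

for every joint distribution. Zero posterior probabilities are allowed. The theorems apply equally to the Gini index, to $\sum_iy_i^\beta$ with $0<\beta<1$, and to $\sum_i\sqrt{y_i(1-y_i)}$.

In each case the exponent $2/n$ is best possible. Let $Y$ be uniform on an interior ball, where $f$ is strongly convex. Balls of radius $ck^{-1/n}$ about any $k$ centroids cover at most half of it, so $\Delta_k^*\ge ck^{-2/n}$.

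*Bayesian decision theory.* For a bounded loss $\tilde L$, the impurity $\phi(y)=\inf_a\sum_\theta y_\theta\tilde L(a,\theta)$ is Lipschitz and concave. Every Lipschitz concave function on the simplex arises in this way, by taking its supporting affine functions of bounded slope as actions. Here $\Delta_k$ is the increase in Bayes risk from observing only the leaf. Theorem 2 shows that this increase always decays polynomially, and that for some losses the worst case exponent is only of order $1/n^2$.

*Clustering and regression.* Squared error, $\phi(y)=-|y|^2$, is covered by Theorem 4 on any cube. If $\phi$ has a continuous negative definite Hessian on a polytope, its excesses and gains are comparable with those for squared error, so it too is splittable. Theorem 1 does not cover the generalized variance of Burshtein et al. (1992) on its full domain, which is not a polytope.

*Supports of low dimension.* The same tree adapts to the dimension of the support. Let $\rho$ be Euclidean distance if $\phi$ is squared error or the Gini index. For entropy let $\rho(y,y')^2=\sum_i(\sqrt{y_i}-\sqrt{y_i'})^2$.

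**COROLLARY.** *Let $\phi$ be one of these three impurities on a polytope, and let $\nu>0$. Suppose $Y$ lies in a set $S$ such that, for $0<r\le R$, every subset of $S$ of $\rho$-diameter at most $R$ is covered by $C_0(R/r)^\nu$ sets of diameter at most $r$. Then for every $\varepsilon\in(0,1)$,*

$$\Delta_k\le C(k^{-2/\nu}\Delta_1)^{1-\varepsilon},$$

*where $C$ may also depend on $C_0$ and $\nu$.*

**PROOF.** In the proof of Theorem 1, the value of $s$ comes only from the number of sets needed for (10). We reduce this number to $L^CK^{\nu/2}$. On $(1-\delta)\mathscr U$,

$$\rho(y,y')^2\le(f-\ell_{y'})(y)\le CL\,\rho(y,y')^2.$$

For entropy this follows from

$$(\sqrt t-1)^2\le t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2.$$

For a cell satisfying (8), $\rho(y_B,y_A)\le\sqrt{Kh}$. Also $y_B$ is within $3\sqrt h$ of a point of $S$, because $D(B)/P(B)<2h$ and the contraction in Step 1 moves points by $O(\sqrt\delta)$. These points of $S$ form a set of diameter at most $8\sqrt{Kh}$. The centroids therefore fall into $CK^{\nu/2}$ sets of diameter at most $7\sqrt h$.

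Since $\rho$ embeds isometrically in $\mathbb R^{n+1}$, each of these sets divides into at most $L^C$ sets satisfying (10). The rest of the proof applies with $s=\nu/(\nu+2)$. □

## APPENDIX A

This appendix proves the four geometric statements used in Section 2. The first is a form of the approximation argument of Dudley (1974), using the parametrization of Minty (1962).

**PROPOSITION 1.** *Let $F\subset\mathscr U$ be a set on which $\ell_y$ is defined, and let $\ell$ be affine. Suppose that each $\ell_y-\ell$, $y\in F$, varies by at most $J$ over $F$. For $0<h\le J$, the set $F$ divides into at most $C_n(J/h)^{n/2}$ parts such that $(f-\ell_{y'})(y)\le h$ for $y,y'$ in one part.*

**PROOF.** Work in the linear span of $F-F$. By the theorem of John (1948), there is a Euclidean norm for which the closed convex hull of $F-F$ contains the unit ball and lies in the ball of radius $\sqrt n$. Let $v_y$ be the gradient of $\ell_y-\ell$ in this space. Then $|v_y|\le J$.

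Fix $y_0\in F$ and put $w_y=J(y-y_0)+v_y$. We have $|w_y|\le(\sqrt n+1)J$ and

$$|w_y-w_{y'}|^2\ge4J\langle y-y',v_y-v_{y'}\rangle\ge4J(f-\ell_{y'})(y).$$

Divide the ball containing the $w_y$ into pieces of diameter at most $2\sqrt{Jh}$. □

**PROPOSITION 2.** *Use the notation of Step 1 of the proof of Theorem 1. Let $\ell$ be a minorant and let $H\ge\tau/4$. Let $F\subset(1-\delta)\mathscr U$ consist of at most $\tau^{-2}$ points, at each of which $f-\ell\le H$. Put $z(y)=(1,y,\ell(y)+4LH)$. Then $F$ divides into at most $L^C$ classes such that $0\preceq z(y)\preceq3z(y')$ for $y,y'$ in one class.*

**PROOF.** Clearly $z(y)\in\mathscr K$ for $y\in F$. Put $\bar f=f-\ell\ge0$ and $H'=4LH$. For $y,y'\in F$ let $y^*=(3y'-y)/2$. Since $3z(y')-z(y)=2z(y^*)$, it is enough to arrange that $y^*\in\mathscr U$ and $\bar f(y^*)\le H'$ within each class.

Call $y^*$ *bad* if it lies in $(1-\delta/2)\mathscr U$ and $\bar f(y^*)>H'$. There are at most $\tau^{-4}$ bad points. Move each of them toward a fixed $y_0\in F$ until $\bar f=H'$.

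Take the uniform distribution on any nonempty collection of moved points. Let $\bar y$ be its mean and $g$ its largest gain. Let $b_1,b_2$ be the functions $\ell_y-\ell$ at the centroids $y$ of an optimal split, with $b_1=b_2$ if the split is trivial. Then

$$E\max(b_1,b_2)\ge\bar f(\bar y)+g\ge H'/L=4H.$$

The second inequality is clear if $\bar f(\bar y)\ge H'/2$. Otherwise the excess $H'-\bar f(\bar y)$ is at least $\tau$, and the definition of $L$ gives $g\ge(H'-\bar f(\bar y))/L$.

Since $b_i\le H'$ at the moved points, one of $b_1,b_2$ exceeds $2H$ on at least a fraction $1/(4L)$ of the collection. Remove those points and repeat. We obtain $O(L^2)$ affine functions $b\le\bar f$ such that each moved point has $b>2H$ for one of them. As $b(y_0)\le H$, the same holds at each bad point.

Write $\mathscr U=\{y:a_i(y)\ge0\text{ for all }i\}$, with finitely many affine $a_i$ normalized by $a_i(0)=1$. On $F$ we have $\delta\le a_i\le C$. Each $b+\ell$ supports $f$ at a point of $(1-\delta/2)\mathscr U$, so it is bounded in absolute value by $C/\delta$ on $\mathscr U$. Hence

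$$H\le2H-b\le3H+C/\delta\quad\text{on }F.$$

Classify the points of $F$ by the values $\lfloor\log_2\sigma\rfloor$, as $\sigma$ runs over the functions $a_i$ and $2H-b$. Each $\sigma$ contributes $O(L)$ thresholds. The classes are thus determined by $O(L^3)$ half-spaces in $\mathbb R^n$, so there are $O(L^{3n})$ classes.

Within a class, $\sigma(y^*)\ge\sigma(y')/2$ for every $\sigma$. Therefore $y^*\in(1-\delta/2)\mathscr U$ and $b(y^*)<2H$ for all $b$. So $y^*$ is not bad, and $\bar f(y^*)\le H'$. □

**PROPOSITION 3.** *Let $x'\preceq x$ be interior points of $\mathscr K\subset\mathbb R^d$, and put $M(x)=\{v:-x\preceq v\preceq x\}$. If $x\not\preceq Tx'$ for some $T>0$, then $\operatorname{vol}M(x')\le(d/T)\operatorname{vol}M(x)$.*

**PROOF.** Separating $Tx'-x$ from $\mathscr K$ gives a linear functional $\lambda$ of Euclidean norm 1, nonnegative on $\mathscr K$, with $T\lambda(x')<\lambda(x)$. Let $\sigma$ be the area of $M(x)\cap\{\lambda=0\}$. By symmetry and the Brunn–Minkowski inequality, no parallel section is larger.

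Since $M(x')\subset M(x)\cap\{|\lambda|\le\lambda(x')\}$, its volume is at most $2\sigma\lambda(x')$. On the other hand, $M(x)$ contains the double cone over the central section with vertices $\pm x$, whose volume is $2\sigma\lambda(x)/d$. □

The next proof uses the volume of a parallel body as a potential, as Liu, Paes Leme and Schneider (2021) do in contextual search.

**PROPOSITION 4.** *Attach a nonempty compact convex subset of $\mathscr U$ to each node of a finite full binary tree. Suppose that the sets of two siblings lie in that of their parent, lie on opposite closed sides of a hyperplane, and each contain a point at distance at least $r$ from that hyperplane, where $0<r\le1$. Then for every $q>1$ the tree has at most $C_qr^{-qn}$ leaves.*

**PROOF.** Put $\eta=2-2^{1/q}$ and $t=\eta r/(2n)$. Replace every set by its closed $t$-neighborhood. Let a parent have volume $v$, and let its children have volumes $v_1\ge v_2$.

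The children intersect only within distance $t$ of their hyperplane. Contract either child toward its distant point by the factor $1-2t/r$. The image lies in that child and outside this slab. So the intersection has volume at most $(1-(1-2t/r)^n)v_2\le\eta v_2$. Hence

$$v\ge v_1+(2^{1/q}-1)v_2\ge(v_1^q+v_2^q)^{1/q},$$

where the last inequality uses convexity of $(1+x^q)^{1/q}$ on $[0,1]$. The sum of $v^q$ over the leaves is therefore bounded by its value at the root. Each leaf has $v\ge ct^n$, and the result follows. □

## APPENDIX B

In one dimension a threshold recovers a logarithmic fraction of the excess. Bhatt, Nazer, Ordentlich and Polyanskiy (2018) proved a bound of this kind for mutual information.

**PROPOSITION 5.** *Let $f$ be convex and Hölder continuous on a compact interval. If $\Delta_1>0$, then $g(\mathscr X)\ge c\Delta_1/\log(2+1/\Delta_1)$.*

**PROOF.** Let $\beta\le1$ be a Hölder exponent. Put $\bar y=EY$, and let $r$ be its distance from the nearer endpoint. Then $E|Y-\bar y|\le2r$, so $\Delta_1\le Cr^\beta$. The slope of $\ell_{\bar y}$ is at most $C/r$ in absolute value. Thus $F=f-\ell_{\bar y}$ satisfies $0\le F\le M=C\Delta_1^{-1/\beta}$.

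For $h>0$, the set $\{F\ge h\}$ is a union of at most two intervals. The conditional mean of $Y$ in either interval also has $F\ge h$. So separating that interval from the rest gains at least $h$ times its probability. Hence $P(F(Y)\ge h)\le2g(\mathscr X)/h$, and

$$\Delta_1=\int_0^MP(F(Y)\ge h)\,dh\le\frac{\Delta_1}2+2g(\mathscr X)\log\frac{2M}{\Delta_1}.\qquad\square$$
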